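\documentclass[10pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Lu}{\mathbf{L^1}}
\newcommand{\Ld}{\mathbf{L^2}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\hrho}{\hat{\rho}}
\newcommand{\hpsi}{\widehat{\psi}}

\title{A Short Proof of the Wavelet Regression of Coulomb Energies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Hirn, Mallat and Poilvert that
$O(|\log \epsilon|)$ quadratic wavelet invariants regress a Coulomb
energy with an error $O(\epsilon)$. In space, their hypothesis says that
$|u|^{-1}$ is a sum of dyadic dilations of one kernel. A pointwise bound
on this kernel reduces the theorem to two geometric series, for Lipschitz
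densities and point charges at once. When point charges are present,
their self-interactions must be removed from the published formula,
which otherwise diverges. We show that changing the sign of its finest
scale term is enough to do so. The same method proves the companion
Fourier regression theorem, with a smaller error and without a decay
hypothesis.
\end{abstract}

\tableofcontents

\section{Introduction}

The energy of a molecule can be estimated by a linear regression over
invariants of a charge density $\rho$. Wavelet invariants were proposed
for this purpose in \cite{HPM, HMP} and adapted to three dimensional
molecules in \cite{EEHMT}. Their mathematical justification is a theorem
of Hirn, Mallat and Poilvert \cite[Theorem 4]{HMP} on the Coulomb energy
$U(\rho)$ of an integrable Lipschitz function plus finitely many point
charges. For a bandlimited wavelet $\psi$ satisfying a weighted
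Littlewood-Paley identity, it reads
\begin{equation} \label{eq:published}
U(\rho) = 4\pi \sum_{j = 2\log_2 \epsilon}^{-\log_2 \epsilon} 2^{2j}\,
\| \rho \ast \psi_{j,\cdot} \|_2^2 + O(\epsilon) \| \rho \|_1^2,
\quad \epsilon \rightarrow 0.
\end{equation}

Point charges call for some care. The energy $U(\rho)$ is a principal
value, which omits the interaction of each point charge with itself,
whereas an $\Ld$ norm contains it. For $\rho = \delta_0$ we have
$U(\rho) = 0$, but the sum in \eqref{eq:published} is of order
$\epsilon^{-2}$. With ordinary norms, \eqref{eq:published} is therefore
false for point charges. The argument of \cite[Appendix B.1]{HMP} keeps
only the pairs of distinct charges, which amounts to taking principal
values on both sides. We prove the following, for the same densities,
the same scales and the same error term.
\begin{enumerate}
\item
{\bf Principal value regression}: \eqref{eq:published} holds when
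self-interactions are omitted on both sides. In particular, it holds as
written if there are no point charges.

\item
{\bf Regression over ordinary norms}: \eqref{eq:published} holds with
ordinary norms, point charges included, if the first term of the sum is
given a minus sign.
\end{enumerate}
The linear regression of $U(\rho)$ over $O(|\log \epsilon|)$ wavelet
invariants, with weights independent of $\rho$, thus holds in the full
generality claimed in \cite{HMP}.

The only earlier argument that we know is the original one, which works
in frequency and uses five lemmas. It separates the Lipschitz part from
the point charges, and treats the former by a Fourier decay estimate and
the cross term by H\"{o}lder's inequality. For the point charges it
constructs a bandlimited mollifier, and splits the mollification error
of $|u|^{-1}$ into four integrals, balanced with two parameters.

None of these steps is needed in space. The invariant at the scale $2^j$
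is the energy of $\rho$ for a pair potential bounded by a multiple of
$\min(2^{-j}, 2^j |u|^{-2})$. The first bound is summable over large
scales and the second over small scales. Section \ref{sec:setting}
observes that both can be integrated against $\rho \otimes \rho$ off the
diagonal, because $|u|^{-2}$ is locally integrable in $\R^3$. Section
\ref{sec:wavelet} deduces the theorem from one lemma, proved in Appendix
\ref{app:kernel}. Section \ref{sec:fourier}, on which the wavelet proof
does not depend, treats the Fourier regression of \cite[Theorem 1]{HMP}
in the same way.

Writing $|u|^{-1}$ as a superposition of dilated kernels is a classical
idea. Fefferman and de la Llave \cite{FL} did so with autocorrelations of
balls, and Hainzl and Seiringer \cite{HS} extended their formula to other
potentials. Closest to our argument are the truncation of such formulas
at small scales by Hess-Childs, Rosenzweig and Serfaty
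\cite[Section 2.1]{HRS}, and the dyadic kernel splittings used in fast
summation, as in Jiang and Greengard \cite{JG}. In these works one may
choose a convenient kernel. Here it is imposed by the wavelet, and we
obtain its decay from the $\Lu$ form of the radial lemma of Strauss
\cite{Strauss}. Subtracting self-interactions is standard in Ewald
summation \cite{Ewald}, \cite[Remark 3.1]{JG}, and our change of sign is
an instance of Richardson extrapolation \cite{Richardson}. No result of
these papers is assumed below.

\section{Charge Densities and Quadratic Invariants} \label{sec:setting}

\subsection{Pair Energies}

Throughout, a \emph{charge density} is a real measure on $\R^3$ of the
form
\begin{equation*}
\rho = g(u) \, du + \sum_k z_k \, \delta_{r_k},
\end{equation*}
where $g$ is bounded and integrable, and the $r_k$ are finitely many
distinct points. This includes the densities of \cite{HMP}. Indeed, if
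$g \in \Lu(\R^3)$ is Lipschitz, averaging over a unit ball gives
$\| g \|_\infty \leq \| g \|_1 + \mathrm{Lip}(g)$. We write
\begin{equation*}
\| \rho \|_1 = \| g \|_1 + \sum_k |z_k|
\quad \text{and} \quad
Z = \sum_k z_k^2 \leq \| \rho \|_1^2.
\end{equation*}

The Coulomb energy and an auxiliary inverse square energy are
\begin{equation*}
U(\rho) = \iint_{u \neq v} \frac{d\rho(u) \, d\rho(v)}{|u-v|}
\quad \text{and} \quad
I(\rho) = \iint_{u \neq v} \frac{d|\rho|(u) \, d|\rho|(v)}{|u-v|^2}.
\end{equation*}
Take $\ell > 0$ no larger than any distance between two point charges.
If $0 < |u-v| < \ell$, then $u$ and $v$ are not both point charges. Since
$\int_{|w| < \ell} |w|^{-2} \, dw = 4\pi \ell$, we get
\begin{equation*}
I(\rho) \leq \ell^{-2} \| \rho \|_1^2
+ 8\pi \ell \, \| g \|_\infty \| \rho \|_1 < \infty.
\end{equation*}
As $|u|^{-1} \leq 1 + |u|^{-2}$, the integral $U(\rho)$ converges
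absolutely, and it equals the principal value used in \cite{HMP}.

Only point charges give mass to the diagonal $u = v$. For any bounded
continuous kernel $F$ we thus have
\begin{equation} \label{eq:diagonal}
\iint F(u-v) \, d\rho(u) \, d\rho(v)
= F(0) \, Z + \iint_{u \neq v} F(u-v) \, d\rho(u) \, d\rho(v).
\end{equation}

\subsection{Fourier and Wavelet Invariants}

With $\hrho(\omega) = \int e^{-i u \cdot \omega} \, d\rho(u)$, the
Fourier invariant at a frequency $\alpha > 0$ is
\begin{equation*}
\| \hrho_\alpha \|_2^2 = \int_{S^2} |\hrho(\alpha \eta)|^2 \, d\eta.
\end{equation*}

For wavelets we use the setting of \cite[Section 6.1 and Appendix
A]{HMP}. A wavelet is a complex valued $\psi \in \Lu(\R^3)$ which is
invariant under rotations about an axis $\eta_0 \in S^2$. Integrability
is implicit in \cite{HMP}, where $\int \psi$ and the $\Lu$ norms of
wavelet coefficients are used. Appendix \ref{app:hyp} shows that it
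cannot simply be dropped. The rotations $r_\theta$, for
$\theta \in [0,\pi]^2$, are such that $\eta = r_\theta \eta_0$ runs over
a half sphere, and $d\theta$ denotes the surface measure on this half
sphere. Set
\begin{equation*}
\psi_{j,\theta}(u) = 2^{-3j} \psi(2^{-j} r_\theta^{-1} u)
\quad \text{and} \quad
\| \rho \ast \psi_{j,\cdot} \|_2^2 = \int_{[0,\pi]^2} \int_{\R^3}
|\rho \ast \psi_{j,\theta}(u)|^2 \, du \, d\theta.
\end{equation*}
If $\hpsi$ has compact support then $\psi \in \Ld(\R^3)$, so these norms
are finite.

\section{Regression of Coulomb Energies}

Each quadratic invariant has the form \eqref{eq:diagonal}. A regression
of $U(\rho)$ therefore follows from a pointwise approximation of
$|u|^{-1}$ by the corresponding kernels.

\subsection{Fourier Regression} \label{sec:fourier}

Formula \eqref{eq:fourier1} below is the regression of
\cite[Theorem 1]{HMP}, with self-interactions removed. The error
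$O(\epsilon^{1-\delta})$ given there becomes $O(\epsilon)$, and
exponential decay of $g$ is not required. Formula \eqref{eq:fourier2}
involves Fourier invariants only.

\begin{theorem} \label{thm:fourier}
Let $\rho$ be a charge density and let $N = \epsilon^{-2} \geq 2$ be an
integer. Each of the quantities
\begin{gather}
\frac{\epsilon}{4\pi^2} \Big( \| \hrho_\epsilon \|_2^2
+ 2 \sum_{n=2}^{N-1} \| \hrho_{n\epsilon} \|_2^2
+ \| \hrho_{N\epsilon} \|_2^2 \Big)
- \frac{2\epsilon}{\pi} (N-1) Z, \label{eq:fourier1} \\
\frac{\epsilon}{2\pi^2} \Big( \sum_{n=1}^{N} \| \hrho_{n\epsilon} \|_2^2
- \sum_{n=N+1}^{2N} \| \hrho_{n\epsilon} \|_2^2 \Big) \label{eq:fourier2}
\end{gather}
differs from $U(\rho)$ by at most
$6 \epsilon \, ( \| \rho \|_1^2 + I(\rho) )$.
\end{theorem}

\begin{proof}
Write $r = |u|$. Since
$\int_{S^2} e^{-i \alpha \eta \cdot u} \, d\eta
= 4\pi \sin(\alpha r) / (\alpha r)$, the term
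$\frac{\epsilon}{2\pi^2} \| \hrho_{n\epsilon} \|_2^2$ has the kernel
$2 \sin(n \epsilon r) / (\pi n r)$. This kernel is bounded in absolute
value by $2\epsilon/\pi$, its value at $0$. The following lemma, proved
in Appendix \ref{app:sine}, controls the sum over $n$.

\begin{lemma} \label{lem:sine}
Let $s_N(t) = \sum_{n=1}^N n^{-1} \sin(nt)$. For all $N \geq 1$ and
$t > 0$,
\begin{equation*}
\Big| s_N(t) - \frac{\pi}{2} \Big| \leq 2t + \frac{\pi}{Nt}.
\end{equation*}
\end{lemma}

The sum $F_M(u) = 2 s_M(\epsilon r) / (\pi r)$ of the first $M$ kernels
therefore satisfies
\begin{equation*}
\big| F_M(u) - |u|^{-1} \big| \leq 2\epsilon \, (1 + |u|^{-2}),
\quad M \geq N, \ u \neq 0.
\end{equation*}
Halving the two end terms changes $F_N$ by at most $2\epsilon/\pi$, and
makes its value at $0$ equal to $2\epsilon (N-1)/\pi$. The kernel of
\eqref{eq:fourier2} is $2F_N - F_{2N}$, which vanishes at $0$. Both
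kernels are within $6\epsilon (1 + |u|^{-2})$ of $|u|^{-1}$. We conclude
by integrating off the diagonal and applying \eqref{eq:diagonal}.
\end{proof}

\subsection{Wavelet Regression} \label{sec:wavelet}

We now prove the main theorem. Denote the terms of \eqref{eq:published}
by
\begin{equation*}
E_j = 4\pi \, 2^{2j} \, \| \rho \ast \psi_{j,\cdot} \|_2^2.
\end{equation*}
A unit point charge has $E_j = \kappa 2^{-j}$, with
$\kappa = 8\pi^2 \| \psi \|_2^2$. For a general charge density, the
self-interactions in $E_j$ add up to $\kappa 2^{-j} Z$.

\begin{theorem} \label{thm:wavelet}
Let $\psi$ be a wavelet such that $\hpsi$ has compact support and
\begin{equation} \label{eq:LP}
\sum_{j \in \Z} 2^{2j} \int_{[0,\pi]^2}
|\hpsi(2^j r_\theta^{-1} \omega)|^2 \, d\theta = |\omega|^{-2},
\quad \omega \neq 0.
\end{equation}
There is a constant $A$, depending only on $\psi$, such that for every
charge density $\rho$ and all integers $a \leq b$,
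\begin{align}
\Big| U(\rho) - \sum_{j=a}^{b} \big( E_j - \kappa 2^{-j} Z \big) \Big|
&\leq A \, \big( 2^a I(\rho) + 2^{-b} \| \rho \|_1^2 \big),
\label{eq:pv} \\
\Big| U(\rho) - \Big( - E_a + \sum_{j=a+1}^{b} E_j \Big) \Big|
&\leq 3A \, \big( 2^a I(\rho) + 2^{-b} \| \rho \|_1^2 \big).
\label{eq:sign}
\end{align}
In particular, for $a = \lceil 2 \log_2 \epsilon \rceil$ and
$b = \lfloor -\log_2 \epsilon \rfloor$, both errors are
$O(\epsilon) \| \rho \|_1^2$ as $\epsilon \rightarrow 0$.
\end{theorem}

\begin{proof}
Define the real autocorrelation of $\psi$, its angular integral, and the
dilations of the latter:
\begin{gather*}
c(u) = \mathrm{Re} \int_{\R^3} \psi(u+w) \, \psi^*(w) \, dw, \\
K(u) = 4\pi \int_{[0,\pi]^2} c(r_\theta^{-1} u) \, d\theta,
\qquad K_j(u) = 2^{-j} K(2^{-j} u).
\end{gather*}
Note that $K(0) = \kappa$. Because $\rho$ is real, expanding the square
gives
\begin{equation*}
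\| \rho \ast \psi_{j,\theta} \|_2^2 = 2^{-3j} \iint
c \big( 2^{-j} r_\theta^{-1} (u-v) \big) \, d\rho(u) \, d\rho(v).
\end{equation*}
We integrate in $\theta$ and use \eqref{eq:diagonal} to obtain
\begin{equation} \label{eq:split}
E_j = \kappa 2^{-j} Z + E_j^\circ
\quad \text{with} \quad
E_j^\circ = \iint_{u \neq v} K_j(u-v) \, d\rho(u) \, d\rho(v).
\end{equation}
The two properties of $K$ that we need are proved in Appendix
\ref{app:kernel}.

\begin{lemma} \label{lem:kernel}
If $\psi$ is as in Theorem \ref{thm:wavelet}, there is $A \geq \kappa$
such that for all $u \neq 0$,
\begin{equation*}
|K(u)| \leq A \min(1, |u|^{-2})
\quad \text{and} \quad
\sum_{j \in \Z} K_j(u) = |u|^{-1}.
\end{equation*}
\end{lemma}

The first property gives
\begin{equation} \label{eq:key}
|E_j^\circ| \leq \iint_{u \neq v} |K_j(u-v)| \, d|\rho|(u) \, d|\rho|(v)
\leq A \min \big( 2^{-j} \| \rho \|_1^2 , \, 2^j I(\rho) \big).
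\end{equation}
These bounds are summable over $\Z$, so the second property may be
integrated term by term, and $U(\rho) = \sum_{j \in \Z} E_j^\circ$.
Summing \eqref{eq:key} over $j < a$ and $j > b$ proves \eqref{eq:pv}.

Finally, $-2^{-a} + \sum_{j=a+1}^b 2^{-j} = -2^{-b}$, so by
\eqref{eq:split},
\begin{equation*}
-E_a + \sum_{j=a+1}^b E_j
= \sum_{j=a}^b E_j^\circ - 2 E_a^\circ - \kappa 2^{-b} Z.
\end{equation*}
Here $|E_a^\circ| \leq A 2^a I(\rho)$ and
$\kappa Z \leq A \| \rho \|_1^2$. Hence \eqref{eq:sign} follows from
\eqref{eq:pv}.
\end{proof}

For the scales of \eqref{eq:published} we have $2^a \leq 2\epsilon^2$ and
$2^{-b} \leq 2\epsilon$. Both errors are then at most
$12 A \epsilon \| \rho \|_1^2$ as soon as $\epsilon < 1$ and
$\epsilon I(\rho) \leq \| \rho \|_1^2$. The density affects this
threshold, but not the constant. If the constant may depend on $\rho$, as
it does in \cite{HMP}, one can take $a = \lceil \log_2 \epsilon \rceil$.
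The number of invariants then drops from about $3 |\log_2 \epsilon|$ to
about $2 |\log_2 \epsilon|$.

Inequality \eqref{eq:pv} also shows that the sum in \eqref{eq:published},
with ordinary norms and no change of sign, equals
$U(\rho) + \kappa 2^{1-a} Z + O(\epsilon)$. A correction is thus needed
exactly when $\rho$ has a nonzero point charge.

\section{Conclusion}

The wavelet regression of Coulomb energies is a consequence of the single
estimate \eqref{eq:key}. It uses no smoothness of the density, only the
finiteness of $\| \rho \|_1$ and $I(\rho)$. Point charges add a geometric
sequence of self-interactions to the invariants, and one change of sign
cancels their sum up to the regression error.

\appendix

\section{Kernel Lemmas}

\subsection{Proof of Lemma \ref{lem:sine}} \label{app:sine}

We must show that $|s_N(t) - \pi/2| \leq 2t + \pi/(Nt)$ for $t > 0$.

\begin{proof}
For $0 < t \leq \pi$ we use the Fourier series
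$\sum_{n \geq 1} n^{-1} \sin(nt) = (\pi - t)/2$. A sum of $\sin(nt)$ over
consecutive integers is bounded by $1/\sin(t/2) \leq \pi/t$ in absolute
value. Summation by parts in the tail of the series yields
\begin{equation*}
\Big| s_N(t) - \frac{\pi - t}{2} \Big| \leq \frac{\pi}{Nt},
\end{equation*}
which proves the lemma for $t \leq \pi$. It also gives
$|s_N| \leq 3\pi/2$ on $[1/N, \pi]$, while $|s_N(t)| \leq Nt \leq 1$ on
$[0, 1/N]$. Since $s_N$ is odd and $2\pi$-periodic, $|s_N| \leq 3\pi/2$
everywhere. For $t > \pi$ we get $|s_N(t) - \pi/2| \leq 2\pi < 2t$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:kernel}} \label{app:kernel}

We must show that $|K(u)| \leq A \min(1, |u|^{-2})$ and that
$\sum_j K_j(u) = |u|^{-1}$ for $u \neq 0$. The kernel $K$ is continuous
and integrable, with the compactly supported Fourier transform
\begin{equation} \label{eq:Khat}
\widehat{K}(\omega) = 2\pi \int_{[0,\pi]^2}
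\Big( |\hpsi(r_\theta^{-1} \omega)|^2
+ |\hpsi(-r_\theta^{-1} \omega)|^2 \Big) \, d\theta.
\end{equation}

\begin{proof}[Proof of the bound]
The Cauchy-Schwarz inequality gives $|K| \leq \kappa$. The function $c$
is even and invariant under rotations about $\eta_0$. Hence
$c(r_\theta^{-1} u)$ depends only on $|u|$ and $|u \cdot \eta|$, where
$\eta = r_\theta \eta_0$. Its integral over a half sphere is half of its
integral over $S^2$, so $K$ is radial, say $K(u) = h(|u|)$.

Take a Schwartz function $\varphi$ with $\widehat{\varphi} = 1$ on the
support of $\widehat{K}$. Then $K = K \ast \varphi$ is smooth and tends
to $0$ at infinity, and $\nabla K = K \ast \nabla \varphi$ is integrable.
As in the radial lemma,
\begin{equation*}
t^2 |h(t)| \leq \int_t^\infty s^2 |h'(s)| \, ds
\leq \frac{\| \nabla K \|_1}{4\pi}.
\end{equation*}
We can thus take $A = \max \big( \kappa, \| \nabla K \|_1 / (4\pi) \big)$.
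\end{proof}

\begin{proof}[Proof of the identity]
By the bound, $\sum_j K_j$ converges uniformly outside any neighborhood
of $0$, and $\sum_j |K_j(u)| \leq A (2 + |u|^{-2})$. By \eqref{eq:LP} and
\eqref{eq:Khat}, the nonnegative functions
$\widehat{K}_j(\omega) = 2^{2j} \widehat{K}(2^j \omega)$ add up to
$4\pi |\omega|^{-2}$, which is the Fourier transform of $|u|^{-1}$. Both
series converge as tempered distributions, by dominated convergence.
Hence $\sum_j K_j(u) = |u|^{-1}$ almost everywhere, and by continuity
for every $u \neq 0$.
\end{proof}

\section{Hypotheses on the Wavelet} \label{app:hyp}

This appendix is not needed for the proofs above. It explains the role of
the conventions on $\psi$ and $d\theta$.

Symmetry was used only to obtain the decay of $K$. If $\psi \in \Lu$ and
$|w|^2 \psi(w)$ is bounded, then $|u|^2 \leq 2|w|^2 + 2|u+w|^2$ gives
directly
\begin{equation*}
|u|^2 |c(u)| \leq 4 \| \psi \|_1 \sup_w |w|^2 |\psi(w)|.
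\end{equation*}
Theorem \ref{thm:wavelet} then holds without axial symmetry and for any
finite measure $d\theta$, with $\kappa = K(0)$.

Suppose now that $\psi$ is only in $\Ld$, with $\hpsi$ supported in an
annulus. Then $\widehat{K}$ is bounded, by \eqref{eq:LP}. If there are no
point charges, the Plancherel formula gives $U(\rho) = \sum_j E_j$ and
$E_j \leq 2^{2j} \| \widehat{K} \|_\infty \| g \|_2^2$. Together with
$E_j \leq \kappa 2^{-j} \| g \|_1^2$, this still proves
\eqref{eq:published}.

With two point charges, however, the rate $O(\epsilon)$ can fail for such
a $\psi$, even when self-interactions are removed. Let $\chi = 1$ on
$[0,1]$, let $\chi = 0$ on $[2,\infty)$, and let
\begin{equation*}
\chi(t) = \frac{1}{2} + \frac{t}{8} \sum_{n \geq 1}
\frac{\sin(2^n \pi t)}{n^2} \in (0,1), \quad 1 < t < 2.
\end{equation*}
Define a radial $\hpsi \geq 0$ by
$2\pi |\omega|^2 \, \hpsi(\omega)^2 = \chi(|\omega|) - \chi(2|\omega|)$.
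It is supported in an annulus, and \eqref{eq:LP} holds by telescoping.
Likewise,
$\sum_{j \geq -n} \widehat{K}_j(\omega)
= 4\pi |\omega|^{-2} \chi(2^{-n} |\omega|)$. For $|u| = \pi$, Fourier
inversion and the orthogonality of the sines on $(1,2)$ give
\begin{equation*}
\sum_{j \geq -n} K_j(u)
= \frac{2}{\pi^2} \int_0^2 \chi(t) \, \frac{\sin(2^n \pi t)}{t} \, dt
= \frac{1}{\pi} + \frac{1}{8 \pi^2 n^2} + O(2^{-n}).
\end{equation*}
For two unit charges at a distance $\pi$ and $a = -n$, the left side of
\eqref{eq:pv} is therefore $(2\pi n)^{-2} + O(2^{-n} + 2^{-b})$. For the
scales of \eqref{eq:published} this is of order $|\log \epsilon|^{-2}$.
Some spatial localization of $\psi$ is thus necessary.

\end{document}
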